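Claude

*Autonomous unpublished manuscript*

Short Communication

# Approximating the worst-case number of steps of the Vavasis–Ye algorithm is NP-hard

**Abstract.** The Vavasis–Ye algorithm solves linear programs with an $m\times n$ constraint matrix $A$ in a number of steps polynomial in $n$ and $\log\bar\chi(A)$. Tunçel showed that $\bar\chi(A)$ is NP-hard to approximate. That result concerns an upper bound, and leaves open whether the true number of steps can be predicted from $A$ in some other way. We prove that the worst-case number of steps on $A$ is NP-hard to approximate within $\mathrm{poly}(n)L^{1-\varepsilon}$, where $L$ is the binary size of $A$, and within $2^{n^{1-\varepsilon}}$ for floating-point input. This holds with three nonzero entries per column, for every method that follows the central path along line segments and obeys a bound of Vavasis–Ye type. Under a circuit lower bound assumption for subset sum, we also treat every quantity that is monotone under fixing and merging variables: if it has an efficiently computable bound of Vavasis–Ye type, then it is at most $\mathrm{poly}(n)L^{\varepsilon}$ on all matrices.

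**Key words.** linear programming – interior-point methods – condition measures – hardness of approximation

## 1. Introduction and preliminaries

We study the linear program and its dual

$$(P)\ \ \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\}.$$

Throughout, $A$ is an $m\times n$ integer matrix of rank $m<n$, and $L$ is its binary size. Logarithms have base 2, and poly stands for a fixed polynomial. A basis of $A$ is a nonsingular $m\times m$ submatrix, and

$$\bar\chi(A):=\max\{\|B^{-1}A\|_2:\ B\text{ is a basis of }A\}.$$

Vavasis and Ye [14] gave an interior-point algorithm that needs $O(n^{3.5}(\log\bar\chi(A)+\log n))$ steps for any $b$, any $c$ and any well-centered starting point. The matrix alone therefore guarantees a running time, and one would like to read this guarantee off the matrix. Building on Khachiyan [11], Tunçel [13] proved the following.

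**Theorem 1 (Tunçel).** *It is NP-hard to approximate $\bar\chi(A)$ to within a factor $2^{\mathrm{poly}(n)}$.*

This could be a defect of $\bar\chi$ alone, since a large condition measure need not cause many steps. Dadush, Huiberts, Natura and Végh [6] replaced $\bar\chi$ in the bound by its infimum over column scalings, and showed how to find a good scaling efficiently. Allamigeon, Dadush, Loho, Natura and Végh [3] gave a method whose number of steps is optimal among path-following methods up to a factor $\mathrm{poly}(n)$. It takes $\mathrm{poly}(n)$ steps whenever $A$ has at most two nonzero entries per column, however ill-conditioned $A$ may be [7, 8]. On the other hand, some matrices force exponentially many steps [2, 4]. Can we tell efficiently which kind of matrix we have been given?

We show that we cannot, unless P = NP. We know of no earlier hardness result for this question. The hardness results for the simplex method in [1] concern the path of a single run. A strongly polynomial algorithm for linear programming was recently announced by OpenAI (see the account in [5]); it does not affect the lower bounds for path following.

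Call a feasible point $x$ of $(P)$ *$\theta$-central* if $x\ge\theta x'$ for every feasible $x'$ with $c^Tx'\le c^Tx$. If an interior feasible triple $(x,y,s)$ lies in the wide neighborhood $x_js_j\ge\beta x^Ts/n$ of the central path, then $x$ is $(\beta/n)$-central, because $x'_js_j\le x'^Ts\le x^Ts$.

By a *path-following method* we mean a method that can be started anywhere on the central path and for which, when $n$ is large, all non-optimal points on the polygonal line through the primal iterates are $2^{-n}$-central. Each segment counts as one step. The usual short-step, long-step, predictor-corrector and layered-step methods, including that of Vavasis and Ye, stay in a wide neighborhood (see [2, 3]), so they qualify.

We say that $(A,b)$ *forces $T$ steps* if there are a cost vector $c$ with optimal value $0$ and a point $x^0$ of the central path with the following property. Every polygonal line of $2^{-n}$-central points from cost at least $c^Tx^0$ to cost at most $1$ has at least $T$ segments.

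An instance of SUBSET SUM of *order $N$* consists of positive integers $w_0,\dots,w_N<2^N$. It asks whether $w(S):=\sum_{h\in S}w_h$ equals $w_0$ for some $S\subseteq\{1,\dots,N\}$. The problem is NP-complete in this form, and $N$ may be assumed large, since any instance can be padded with items of weight $w_0+1$. Our main result is the following.

**Theorem 2.** *Fix $0<\varepsilon<1/10$. There are polynomial-time reductions from SUBSET SUM to integer pairs $(A,b)$, with at most three nonzero entries in each column of $A$, such that $\log\bar\chi(A)\le n^3$ for no-instances, and*

*(a) in the first reduction, the data are written in binary, $n\le L^{\varepsilon}$, and $(A,b)$ forces $L^{1-\varepsilon}$ steps for yes-instances;*

*(b) in the second, the data are in floating-point form $\alpha2^{\gamma}$, with the integers $\alpha,\gamma$ in binary, and $(A,b)$ forces $2^{n^{1-\varepsilon}}$ steps for yes-instances.*

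To approximate a quantity $t$ within $F$ means to compute a number in $[t,Ft]$.

**Corollary 1.** *For a path-following method, let $t(A)$ be the supremum of its number of steps over all $b$, $c$ and admissible starting points. Suppose that $t(A)\le\mathrm{poly}(n,\log\bar\chi(A))$, as holds for the Vavasis–Ye algorithm. For every $\varepsilon>0$, each of the following is NP-hard:*

*(a) approximating $t(A)$ within $\mathrm{poly}(n)L^{1-\varepsilon}$;*

*(b) approximating $t(A)$ within $2^{n^{1-\varepsilon}}$, for floating-point input;*

*(c) computing any function $\psi$ with $t(A)\le\psi(A)\le\mathrm{poly}(n,\log\bar\chi(A))$.*

Since $\log\bar\chi(A)=O(L)$, the Vavasis–Ye algorithm has $t(A)=O(n^{3.5}L)$. So the exponent of $L$ in (a) is optimal, and it is attained by an estimate that uses only the size of $A$. The exponent of $n$ in (b) is optimal for the method of [3], which never takes more than $2^{O(n)}$ steps. By [7], three entries per column cannot be replaced by two. Part (c) rules out every efficiently computable substitute for $\bar\chi$, unless P = NP. All of this concerns the worst case over $c$; for a single problem given in binary, one can run the method.

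The phenomenon is not special to step counts. Consider two operations on a matrix.

- *Fixing* a variable deletes its column.
- *Merging* applies to a row whose only nonzero entries are a $1$ and a $-1$. It replaces the two columns by their sum and deletes the row.

We say that $A$ *reduces to* $C$ if a sequence of these operations leads from $A$ to $C$. If $C$ has full row rank, so does every matrix in the sequence. A real-valued function $\mu$ of matrices is *monotone* if $\mu(C)\le\mu(A)$ whenever $A$ reduces to $C$.

For the next theorem we assume the following almost-everywhere form of NP $\not\subseteq$ P/poly.

**(H)** For each polynomial $f$, there are only finitely many $N$ for which a Boolean circuit of size $f(N)$ decides SUBSET SUM of order $N$.

**Theorem 3.** *Assume (H). Let $\mu$ be monotone, let $a\ge0$, and suppose that a polynomial-time computable function $\psi$ satisfies*

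$$\mu(A)\le\psi(A)\le\mathrm{poly}(n,\log\bar\chi(A))\,L^{a}\quad\text{for all }A.$$

*Then for every $\varepsilon>0$ there is a constant $d$ such that $\mu(A)\le n^{d}L^{a+\varepsilon}$ for all $A$.*

Thus a bound on a monotone quantity in terms of $\log\bar\chi$ can be made efficiently computable only if, up to a factor $L^\varepsilon$, it did not need $\bar\chi$.

## 2. Review of the ingredients

An *elementary vector* of $A$ is a nonzero vector of minimal support in $\ker A$. Let $\kappa(A)$ be the largest ratio $|h_i/h_j|$ of two nonzero entries of an elementary vector $h$. We use two standard facts [10, Proposition 3.1 and Lemma 2.1].

**Proposition 1.** *(a) $\kappa(A)$ is the largest absolute value of an entry of $B^{-1}A$, over all bases $B$. Hence $\kappa(A)\le\bar\chi(A)\le n\kappa(A)$.*

*(b) Every $z\in\ker A$ is a sum of at most $n$ elementary vectors whose nonzero entries agree in sign with $z$.*

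Call $(b,c)$ *normalized* if $c\ge0$ and $(P)$ has optimal value $0$. Any solvable problem can be normalized by replacing $c$ with an optimal dual slack. For a normalized pair and an index $j$, put

$$\varphi(g):=\sup\{x_j:\ Ax=b,\ x\ge0,\ c^Tx\le g\}\qquad(g\ge0).$$

When finite, $\varphi$ is nonnegative, nondecreasing, concave and piecewise linear. In particular, $\varphi(g)/g$ is nonincreasing.

A *staircase* of length $T$ is a sequence of levels $0<g_1<\dots<g_T$, with $0<\varphi(g_t)<\infty$, along which both $\varphi(g_t)$ and $g_t/\varphi(g_t)$ more than double at each step. Let $\zeta(A)$ be the greatest length of a staircase over all normalized $(b,c)$ and all $j$.

The function $\varphi$ is a coordinate of the max central path of [3], and staircases are a discrete form of the straight line complexity defined there. The next proposition is essentially known from [3, 7]. We prove it in the form that we need.

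**Proposition 2.** *(a) Given a staircase of length $T$, every polygonal line of $2^{-n}$-central points from cost at least $g_T$ to cost at most $g_1$ has at least $T/(2n+2)$ segments.*

*(b) $\zeta(A)\le1+n\,(2\log(n\kappa(A))+4)$.*

*Proof.* (a) Keep the levels $g_1,g_{n+2},g_{2n+3},\dots$. There are at least $T/(n+1)$ of them, and the line meets each one. Suppose that one segment contains points $x,x',x''$ whose costs are kept levels $g<g'<g''$. Then $x'=(1-\lambda)x+\lambda x''$ with $0\le\lambda\le g'/g''$, so

$$x'_j\le\varphi(g)+\frac{g'}{g''}\varphi(g'')<2\cdot2^{-n-1}\varphi(g').$$

This contradicts the centrality of $x'$. So each segment meets at most two kept levels.

(b) Take a staircase. Write $\kappa=\kappa(A)$, $\varphi_t=\varphi(g_t)$ and $\rho_t=g_t/\varphi_t$, and let $x^t$ attain $\varphi_t$. For $t\ge2$, decompose $x^t-x^{t-1}$ by Proposition 1(b). Some summand $h$ has $h_j\ge\varphi_t/(2n)$. Put $\delta=\sum_ic_i|h_i|$. Then $\delta\le c^T(x^t+x^{t-1})\le2g_t$. Since $x^{t-1}+h$ is feasible,

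$$\varphi_{t-1}+h_j\le\varphi(g_{t-1}+\delta)\le\varphi_{t-1}(1+\delta/g_{t-1}).$$

Hence $\rho_{t-1}\le\delta/h_j\le4n\rho_t$.

Let $i$ maximize $c_i$ on the support of $h$. Then $c_i/\kappa\le\delta/h_j\le n\kappa c_i$, so

$$\rho_{t-1}\le n\kappa c_i\qquad\text{and}\qquad c_i\le4n\kappa\rho_t.$$

If the same $i$ occurs for $t<t'$, then $2^{t'-1-t}\rho_t\le\rho_{t'-1}\le4n^2\kappa^2\rho_t$. So each $i$ occurs at most $2\log(n\kappa)+4$ times. □

Call a normalized pair *regular* if the feasible region is unbounded, contains a positive vector, and has bounded level sets $\{c^Tx\le g\}$. The central path then exists: its point $x(\tau)$ minimizes $c^Tx-\tau\sum_j\ln x_j$ over the feasible region.

The cost is unbounded along this path. Otherwise $\sum_j\ln x_j(\tau)$ would have an upper bound $\Gamma$. Moving from a positive feasible point along a recession direction gives a feasible $x$ with $\sum_j\ln x_j\ge\Gamma+1$, and this $x$ would beat $x(\tau)$ for $\tau>c^Tx$.

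**Proposition 3.** *Suppose that $A$ reduces to $C$. Every staircase for $C$ and a normalized pair $(b,c)$ is also a staircase for $A$ and a normalized pair $(b',c')$, where $b'$ is $b$ extended by zeros. If $(b,c)$ is regular, so is $(b',c')$. In particular, $\zeta$ is monotone.*

*Proof.* It suffices to undo one operation. To undo a merge, give the restored row right-hand side $0$. Give one of the two variables the old cost and the other cost $0$. The feasible region changes only by repeating a coordinate.

To undo a fixing, give the restored variable $x_0$ a cost $\Lambda>0$. The pair stays normalized. Let $F(\delta)$ be the maximum of $x_j$ over feasible points with $x_0\le\delta$ whose old variables cost at most $g$. As the optimal value of a linear program in terms of its right-hand side, $F$ is finite and continuous for $\delta\ge0$, with $F(0)=\varphi(g)$. The new value of $\varphi(g)$ lies between $F(0)$ and $F(g/\Lambda)$. A staircase is defined by finitely many strict inequalities, so it survives when $\Lambda$ is large.

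It remains to check regularity after undoing a fixing. The region is still unbounded. A recession direction of cost zero has $x_0=0$, so the level sets stay bounded. Finally, take a positive feasible point of the smaller problem and make $x_0$ slightly positive. The smaller matrix has full row rank, so a small change in the other variables restores feasibility. □

Long staircases come from a variant of the linear programs of Allamigeon, Benchimol, Gaubert and Joswig [2]. For $k\ge1$ put $R_i=2^{2^{k-i}}$, and minimize $\xi_0$ over nonnegative $\xi_0,\omega_0,\dots,\xi_k,\omega_k$ subject to $\omega_0=R_0$ and

$$\xi_i\le R_i\,\xi_{i-1},\qquad \xi_i\le R_i\,\omega_{i-1},\qquad 2\omega_i\le\xi_{i-1}+\omega_{i-1}\qquad(1\le i\le k).\tag{1}$$

Adding slack variables gives a matrix $C_k$ of full row rank, with $3k+1$ rows, $5k+2$ columns and $10k+1$ nonzero entries. Its largest entry in absolute value is $R_1$.

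**Proposition 4.** *This problem is regular and has a staircase of length at least $2^{k+1}/(k+5)$ with levels in $[1,R_0^2]$.*

*Proof.* The optimal value is $0$. The variable $\xi_0$ is unbounded, and bounding it bounds all variables. Choosing $\xi_0=1$ and the later $\xi_i,\omega_i$ successively small and positive satisfies (1) strictly. This proves regularity.

Let $\varphi$ belong to the variable $\omega_k$. The right-hand sides in (1) are nondecreasing in the variables, so $\varphi(g)=Y_k$, where

$$X_0=g,\quad Y_0=R_0,\quad X_i=R_i\min\{X_{i-1},Y_{i-1}\},\quad Y_i=\tfrac12(X_{i-1}+Y_{i-1}).$$

Let $1\le g\le R_0^2$. Since $R_{i-1}=R_i^2$, induction gives $R_i^{-1}\le X_i/Y_i\le R_i$. Also $X_iY_i/(X_{i-1}Y_{i-1})$ lies in $[R_i/2,R_i]$. With $Q=R_0R_1\cdots R_k$ and $R_k=2$, we obtain

$$2^{-k-1}Qg\le\varphi(g)^2\le2Qg.$$

Within this range, multiplying $g$ by $2^{k+5}$ therefore multiplies both $\varphi(g)^2$ and $(g/\varphi(g))^2$ by at least $8$. So the powers of $2^{k+5}$ in $[1,2^{2^{k+1}}]$ form a staircase. □

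Finally, view a set $E$ of positions in a matrix as a bipartite graph on the rows and columns. A weighting $\pi:E\to\{1,\dots,\Pi\}$ is *isolating* if, whenever a set of rows and a set of columns have a perfect matching in $E$, the heaviest such matching is unique. Part (b) below uses the planar isolation technique of [9, 12].

**Proposition 5.** *(a) On the set of all positions of a matrix, $\pi(i,j)=ij$ is isolating.*

*(b) The nonzero positions of $C_k$ have an isolating weighting with $\Pi=O(k)$, computable in time $\mathrm{poly}(k)$.*

*Proof.* Part (a) is the strict rearrangement inequality.

For (b), we first draw the graph in the plane. Suppose that $\xi_{i-1}$ and $\omega_{i-1}$ lie on a common face. The three constraints (1) join them by two new paths. One passes through the first row, $\xi_i$ and the second row. The other passes through the third row. Draw both in that face, and attach $\omega_i$ to the third row in the region between them. Then $\xi_i$ and $\omega_i$ share a face. The slack columns and the row $\omega_0=R_0$ are pendant vertices and can be added last.

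Send one unit of flow from each bounded face to the outer face along a spanning tree of the dual graph. Orient each edge from its row to its column, and weight it by the net flow crossing it from left to right. The alternating sum of the weights on a cycle is, up to sign, the number of faces inside the cycle, so it is nonzero. Adding $|E|+1$ to all weights makes them positive and preserves these sums. Two distinct heaviest matchings would differ on a cycle of alternating sum zero, which is impossible. □

## 3. The main results

Khachiyan [11] turns the solution of an NP-complete problem into one nearly singular basis. That makes a condition measure large, but it need not slow down any algorithm. Our aim is to make the solution uncover an entire matrix $C$ of our choice.

To do so, we cover each entry of $C$ by a much larger term proportional to $w(S)-w_0$, where the set $S$ is selected by the choice of columns. If some $S$ solves the instance, all these terms can be cancelled at once, and $C$ appears. If none does, they dominate every basis determinant, and the conditioning of $C$ has no effect. Isolating weights keep the large terms from cancelling each other.

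Let $C=(c_{ij})$ be a $p\times q$ integer matrix of rank $p<q$. Let $E$ be a set of positions that contains all nonzero positions and meets every column, and let $\pi:E\to\{1,\dots,\Pi\}$ be isolating. Given an instance $w$ of order $N$, put

$$K=\max_{i,j}|c_{ij}|,\qquad W=N2^N,\qquad M=2\,p!\,(2W)^p.$$

Take variables $x_1,\dots,x_q$, and $u_{eh},v_{eh}$ for $e\in E$ and $1\le h\le N$. Let $A^0$ be the matrix of the linear forms

$$\sum_{j:\ e=(i,j)\in E}\Big[c_{ij}x_j+KM^{\pi(e)}\Big(\sum_{h=1}^Nw_hu_{eh}-w_0x_j\Big)\Big]\qquad(1\le i\le p),\tag{2}$$

$$u_{eh}+v_{eh}-x_j\qquad(e=(i,j)\in E,\ 1\le h\le N).\tag{3}$$

This matrix has full row rank. Indeed, the columns $v_{eh}$ are the unit vectors of the rows (3), and the difference of the columns $u_{e1}$ and $v_{e1}$ is a nonzero multiple of the unit vector of row $i$ in (2).

For each $e=(i,j)$, the variable $x_j$ is written twice in (2) and $N$ times in (3). Give each occurrence its own copy of $x_j$, and link the copies of $x_j$ in a path by rows of the form $x-x'$. Call the resulting matrix $A(C,w)$. It has full row rank, it has

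$$n=|E|(3N+2)$$

columns with at most three nonzero entries each, and it reduces to $A^0$ by merging.

**Lemma 1.** *Let $A=A(C,w)$.*

*(a) If $w$ is a yes-instance, then $A$ reduces to $C$.*

*(b) If $w$ is a no-instance, then $\kappa(A)\le M^{p\Pi+1}$. Hence, whatever the entries of $C$ are,*

$$\log\bar\chi(A)=O\big(p^2\Pi(N+\log p)+\log n\big).$$

*Proof.* (a) Let $w(S)=w_0$. In $A^0$, fix $v_{eh}$ for $h\in S$ and $u_{eh}$ for $h\notin S$. Each row (3) now allows its remaining $u$ or $v$ to be merged into $x_j$. After these merges, the coefficient of $x_j$ in row $i$, for $e=(i,j)\in E$, is

$$c_{ij}+KM^{\pi(e)}(w(S)-w_0)=c_{ij}.$$

Outside $E$ the coefficient is zero, as it is in $C$.

(b) The kernel of $A$ arises from that of $A^0$ by repeating coordinates, so $\kappa(A)=\kappa(A^0)$. Divide the rows (2) of $A^0$ by $K$, which preserves the kernel, and let $B$ be a basis of the resulting matrix. By Proposition 1(a) and Cramer's rule, it suffices to prove

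$$1\le|\det B|\le M^{p\Pi+1}.\tag{4}$$

For $e=(i,j)\in E$, let $S_e$ be the set of $h$ for which $B$ contains the column $u_{eh}$ but not $v_{eh}$. For each $h\in S_e$, subtract $M^{\pi(e)}w_h$ times row $(e,h)$ of $B$ from row $i$. This turns the column $u_{eh}$ into a unit vector. If $B$ contains the column $x_j$, its entry in row $i$ becomes

$$H_{ij}:=M^{\pi(e)}\eta_e,\qquad\text{where}\quad\eta_e:=w(S_e)-w_0+\frac{c_{ij}}{KM^{\pi(e)}}.$$

Put $H_{ij}=0$ outside $E$. Because $w$ is a no-instance, $w(S_e)-w_0$ is a nonzero integer. Its absolute value is at most $W-1$, and that of the last term is at most $1/2$. Thus

$$\tfrac12\le|\eta_e|\le W.\tag{5}$$

Now remove each row $(e,h)$ by a Laplace expansion.

- If $B$ contains exactly one of $u_{eh},v_{eh}$, that column is a unit vector. Expand along it.
- If $B$ contains neither, the only nonzero entry of the row is $-1$, in the column $x_j$. Expand along the row.
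- If $B$ contains both, expand along $v_{eh}$. The column $u_{eh}$ is left with the single nonzero entry $M^{\pi(e)}w_h$, in row $i$. Expand along it too.

Since $B$ is nonsingular, none of these expansions meets a zero row or column. We obtain

$$|\det B|=\lambda\,|\det H'|,$$

where $H'$ is a nonsingular $r\times r$ submatrix of $H$ for some $0\le r\le p$, and $\lambda$ is a product of $p-r$ numbers in $[1,WM^\Pi]$. An empty determinant equals $1$. The upper bound in (4) follows from (5):

$$|\det B|\le p!\,(WM^\Pi)^p\le M^{p\Pi+1}.$$

For the lower bound we may assume $r\ge1$. The nonzero terms of $\det H'$ correspond to perfect matchings in $E$. Exactly one of them has the greatest weight $\pi^*\ge1$. By (5) and the choice of $M$,

$$|\det H'|\ge2^{-p}M^{\pi^*}-p!\,W^pM^{\pi^*-1}=2^{-p-1}M^{\pi^*}\ge1.$$

This proves (4). The last assertion follows from Proposition 1(a) and $\log M=O(p(N+\log p))$. □

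*Proof of Theorem 2.* Let $A=A(C_k,w)$, where $E$ is the set of nonzero positions and $\pi$ comes from Proposition 5(b). Let $b$ be the right-hand side of the problem in Proposition 4, extended by zeros. Then $n=(10k+1)(3N+2)$. We will choose $k\le\mathrm{poly}(N)$, and we assume that $N$ is large.

For a no-instance, Lemma 1(b) gives

$$\log\bar\chi(A)=O(k^3(N+\log k))\le n^3.$$

For a yes-instance, Lemma 1(a) and Propositions 3 and 4 give a cost vector $c$ such that $(b,c)$ is regular and has a staircase of length at least $2^{k+1}/(k+5)$ in $[1,R_0^2]$. Choose $x^0$ on the central path with cost at least $R_0^2$. By Proposition 2(a), the pair $(A,b)$ forces

$$T:=\frac{2^k}{(k+5)(n+1)}$$

steps. It remains to choose $k$.

(a) Let $k=\lceil D\log N\rceil$ for a constant integer $D\ge6$. Then $n\le N^2$ and $T\ge N^{D-2}$. Each entry of $A$ and $b$ has $O(2^k+n^3)$ bits, and one entry of $A$ is $-R_1$. So the construction takes polynomial time, and

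$$N^{D-1}\le2^{k-1}\le L\le N^{D+5}.$$

Take $D$ so large that $\varepsilon(D-1)\ge2$ and $D-2\ge(1-\varepsilon)(D+5)$. Then $n\le L^\varepsilon$ and $T\ge L^{1-\varepsilon}$. Note also that $R_0^2\le2^{4L}$, so a starting gap of the customary order $2^{O(L)}$ suffices.

(b) Let $k=N^D$ for a constant integer $D$ with $D/(D+1)>1-\varepsilon$. The nonzero entries of $C_k$ and $b$, and the number $K$, are up to sign powers of two whose exponents have $O(k)$ bits. The numbers $M^{\pi(e)}w_h$ have $\mathrm{poly}(N)$ bits. So $(A,b)$ can be written in floating-point form in polynomial time. Since $n=\Theta(N^{D+1})$, we have $T\ge2^{n^{1-\varepsilon}}$. □

*Proof of Corollary 1.* Apply Theorem 2 with a sufficiently small $\varepsilon'<\varepsilon$. For no-instances, $t(A)$ and $\psi(A)$ are at most $\mathrm{poly}(n)$. For yes-instances of the first reduction, both are at least $L^{1-\varepsilon'}$. This exceeds $\mathrm{poly}(n)L^{1-\varepsilon}$ and $\mathrm{poly}(n)$, because $n\le L^{\varepsilon'}$. That proves (a) and (c). For (b), use the second reduction and the inequality $\mathrm{poly}(n)2^{n^{1-\varepsilon}}<2^{n^{1-\varepsilon'}}$, valid for large $n$. □

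The same proof applies to $\zeta(A)$, which refers to no algorithm. For no-instances $\zeta(A)=O(n^4)$ by Proposition 2(b), and for yes-instances $\zeta(A)\ge T$.

*Proof of Theorem 3.* Let $C$ be any $p\times q$ integer matrix of rank $p<q$, and let $\ell$ be its binary size. Form $A=A(C,w)$ with the set $E$ of all positions and $\pi(i,j)=ij$. Then $n\le5q^2N$ and $L\le(qN)^{O(1)}\ell$, and $A$ is computable in time $\mathrm{poly}(\ell,N)$. By Lemma 1(b) and the upper bound on $\psi$, there is a constant $d_0\ge1$, independent of $C$ and $N$, such that

$$\psi(A)\le(qN)^{d_0}\ell^{a}\qquad\text{for every no-instance }w.\tag{6}$$

By Lemma 1(a) and monotonicity,

$$\psi(A)\ge\mu(A)\ge\mu(C)\qquad\text{for every yes-instance }w.\tag{7}$$

Suppose that the conclusion fails for some $\varepsilon>0$. Then infinitely many matrices $C$ satisfy $\mu(C)>q^{d_0}\ell^{a+\varepsilon}$, since $q\ge2$ and finitely many exceptions could be absorbed by a larger exponent. Their sizes $\ell$ are unbounded.

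For such a matrix put $N=\lfloor\ell^{\varepsilon/d_0}\rfloor$. By (6) and (7), the value $\psi(A(C,w))$ is larger for every yes-instance of order $N$ than for any no-instance of order $N$. Build $C$ and the largest value taken on no-instances into a circuit that computes $\psi(A(C,w))$ and compares it with that value. This circuit decides SUBSET SUM of order $N$, and its size is $\mathrm{poly}(\ell,N)=\mathrm{poly}(N)$. It exists for infinitely many $N$, contrary to (H). □
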